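# A square-root law for event-triggered gradient estimation in sensor fusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many transmissions are needed by a gradient estimator that holds the latest sample of each of $N$ sensors. There are $n$ parameters, the measurements are noise-free, and the regressors are continuous, bounded and jointly persistently exciting with condition number $\chi$. We give a deterministic local trigger, driven by the regressor through a Riccati equation. With a suitable gain, it reaches relative error $\delta\le 1/2$ in $O(\chi N\sqrt n\log(1/\delta))$ transmissions, however fast the regressors vary. For $2\le N\le n/4$, $\chi\ge256n$ and the least favorable division of the regressor bound among the sensors, we prove that no deterministic causal local triggers and no scalar gain achieve a smaller order. In the same regime, the optimal expected number for randomized triggers is $\Theta(\chi\log(1/\delta))$, attained by Poisson clocks with a large gain. Determinism therefore costs local triggers a factor of order $N\sqrt n$.

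## 1. Introduction

The gradient estimator is the basic tool for identifying the parameters of a linear regression online. It converges exponentially under persistent excitation (PE) (Anderson, 1977). Its worst-case rate under continuous measurements is also well understood (Sondhi and Mitra, 1976; Chitour et al., 2021).

In sensor fusion the measurements arrive over a network, and event triggers decide which ones are sent. Known mechanisms include send-on-delta (Miskowicz, 2006), variance-based triggering (Trimpe and D'Andrea, 2014) and dynamic triggering (Girard, 2015). He et al. (2021) relate communication to convergence for a particular distributed estimator.

The closest work is Méndez-Castillo et al. (2026). Their fusion node runs a gradient flow on the latest sample of each sensor, and a sensor transmits when its regressor Gram matrix has moved by a fixed threshold. No sensor needs the current estimate. They prove exponential convergence for small thresholds and observe in simulations a tradeoff between transmissions and convergence time. Their event rate grows with the speed of the regressor, which PE does not limit. This raises two questions: what is the best tradeoff for this architecture, and what is lost when sensors decide from local data alone?

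Spectral sparsification suggests an approach. It approximates a Gramian by a few weighted samples, either offline (Batson et al., 2012; Siami et al., 2018) or online (Cohen et al., 2016; Braverman et al., 2020; Goranci et al., 2026). One could try to make the held regressor persistently exciting in this way and then apply the classical rate estimate. However, a nonsingular Gramian needs $n$ scalar samples, and that estimate guarantees a relative decrease of order $1/\chi$ per excitation window. Even for two sensors, this route certifies only order $\chi n$ transmissions per halving of the error. We show that the true order for two sensors is $\chi\sqrt n$.

The contributions are as follows.

- We construct a regressor-driven trigger that recovers the dissipation inequality of continuous communication to any prescribed accuracy. It needs neither the PE constants nor a bound on the regressor derivative. At fixed accuracy and gain $\gamma$, each sensor transmits at average rate $O(\gamma b^2\sqrt n)$, where $b$ bounds the regressors.
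- We prove a lower bound for all deterministic causal local triggers and all scalar gains. It matches the construction when $2\le N\le n/4$, $\chi\ge256n$, and one sensor carries half of $b^2$ while the others share the rest equally.
- We show that independent random clocks with a large gain remove the factor $N\sqrt n$.

Several ingredients are borrowed. The trigger keeps a difference between sampled and true Gramians positive, as in the barrier method of Batson et al. (2012), and counts samples with a determinant, as in Cohen et al. (2016). The use of a Riccati equation to certify dissipation is classical (Willems, 1971). The lower bound drags a vector by slowly turning projections (Aharonov and Vardi, 1980). The random scheme adapts Strohmer and Vershynin (2009). Gaps between cyclic and random orders are known for coordinate descent (Sun and Ye, 2021), whereas the gap here holds against every deterministic local rule.

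## 2. Problem Statement

Sensor $i\in\{1,\dots,N\}$ measures $y_i(t)=C_i(t)\theta$, where $\theta\in\mathbb R^n$ is unknown. Throughout, $C_i:[0,\infty)\to\mathbb R^{p_i\times n}$ is continuous and

$$
\|C_i(t)\|_F\le b_i,\qquad b_i>0,\qquad b^2:=\sum_{i=1}^N b_i^2 .
$$

At an event time $\tau$, the sensor sends $(C_i(\tau),y_i(\tau))$. Let $(\tilde C_i(t),\tilde y_i(t))$ be its latest packet, equal to zero before the first event. Write $C,\tilde C,\tilde y$ for the stacked quantities. The fusion node runs the estimator of Méndez-Castillo et al. (2026),

$$
\dot{\hat\theta}=-\gamma\tilde C^\top(\tilde C\hat\theta-\tilde y),\qquad \gamma>0. \tag{1}
$$

The error $x=\hat\theta-\theta$ satisfies $\dot x=-\gamma\tilde C^\top\tilde Cx$, and hence

$$
\tfrac{d}{dt}\|x\|^2=-2\gamma\|\tilde Cx\|^2,\qquad \|\dot x\|\le\gamma b\|\tilde Cx\|. \tag{2}
$$

A *deterministic local rule* assigns to each such function $C_i$ a locally finite set of event times, in such a way that the events in $[0,t]$ depend only on $C_i$ restricted to $[0,t]$. Sensors may use different rules, unlimited memory, a common clock and all constants of the problem. For fixed $\theta$, the definition also covers rules that read $y_i$. A *randomized local rule* may in addition use private randomness, independent of the regressors and of $x(0)$.

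Let $K_i(t)$ count the transmissions of sensor $i$ in $[0,t]$, and let $K=\sum_iK_i$. For $x(0)\neq0$, define

$$
t_\delta=\inf\{t\ge0:\|x(t)\|\le\delta\|x(0)\|\}.
$$

The goal is to choose the gain and the rules so that $K(t_\delta)$ is small in the worst case. We set $K(t_\delta)=\infty$ if $t_\delta=\infty$. All results concern the estimator (1), which keeps one packet per sensor.

## 3. Main results

Fix $\eta\in(0,1]$ and put

$$
\omega=\frac{\gamma b^2}{\sqrt\eta},\qquad M_i=\frac{C_i^\top C_i}{b_i^2},\qquad \tilde M_i=\frac{\tilde C_i^\top\tilde C_i}{b_i^2}.
$$

Sensor $i$ runs the following mechanism.

**Local Riccati equation:**

$$
\dot P_i=\omega\Big(\tilde M_i-\frac{M_i}{(1+\eta)^2}-P_i^2\Big),\qquad P_i(0)=\frac{I_n}{\sqrt n}. \tag{3a}
$$

**Local trigger:** transmit as soon as

$$
\operatorname{tr}(M_iP_i^{-1})\ \ge\ (1+\eta)\operatorname{tr}(\tilde M_iP_i^{-1})+\eta\sqrt n. \tag{3b}
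$$

The matrix $P_i$ is not reset at events. It shrinks in directions that the regressor visits but the held samples neglect. The sensor transmits when its current sample serves those directions sufficiently better than the held one.

We first bound the number of events, which also excludes Zeno behavior.

**Proposition 1.** *The mechanism (3) is well defined for all $t\ge0$. It satisfies $0\prec P_i(t)\preceq I_n$ and*

$$
K_i(t)\le\frac2\eta+\frac{4\gamma b^2\sqrt n}{\eta^{5/2}}\,t. \tag{4}
$$

*Proof.* Drop the index $i$ from the matrices, and write $q=\operatorname{tr}(MP^{-1})$ and $\tilde q=\operatorname{tr}(\tilde MP^{-1})$. Just after an event $q=\tilde q$, so by continuity the next event occurs strictly later. Work on the maximal interval $[0,t^*)$ on which the solution exists, $P\succ0$, and events are locally finite.

Since $\operatorname{tr}\tilde M\le1$, almost everywhere

$$
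\tfrac d{dt}\operatorname{tr}P\le\omega\big(1-(\operatorname{tr}P)^2/n\big),\qquad
\tfrac d{dt}\lambda_{\max}(P)\le\omega\big(1-\lambda_{\max}(P)^2\big).
$$

Thus $\operatorname{tr}P\le\sqrt n$ and $P\preceq I_n$.

Let $Z=-\log\det(\sqrt nP)$. The eigenvalues of $\sqrt nP$ sum to at most $n$. By the arithmetic–geometric mean inequality, $Z\ge0$, and any $n-1$ of these eigenvalues have product at most $e$. Therefore

$$
\lambda_{\min}(\sqrt nP)\ge e^{-Z-1},\qquad \tilde q\le\sqrt n\,e^{Z+1}. \tag{5}
$$

Between events, (3b) fails. Using $\eta/(1+\eta)\ge\eta/2$ and $\eta/(1+\eta)^2\le1/4$, we get

$$
\dot Z=\omega\Big(-\tilde q+\frac q{(1+\eta)^2}+\operatorname{tr}P\Big)\le-\frac{\eta\omega}2\tilde q+\frac54\omega\sqrt n .
$$

Since $Z(0)=0$ and $Z\ge0$, integration gives

$$
Z(t)+\omega\int_0^t\tilde q\,ds\le\frac{5}{2\eta}\,\omega\sqrt n\,t. \tag{6}
$$

Now let $Y=\log(1+\tilde q/\sqrt n)$. It is zero before the first event and, by (3b), increases by at least $\log(1+\eta)$ at each event. Between events,

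$$
\dot{\tilde q}=\omega\Big(-\operatorname{tr}\big[(\tilde MP^{-1})^2\big]+\frac{\operatorname{tr}(\tilde MP^{-1}MP^{-1})}{(1+\eta)^2}+\operatorname{tr}\tilde M\Big)\ge-\omega\tilde q^{\,2},
$$

so $\dot Y\ge-\omega\tilde q$. Together with (5) and (6), this yields

$$
K_i(t)\log(1+\eta)\le Y(t)+\omega\int_0^t\tilde q\,ds\le\log(1+e)+\frac5{2\eta}\,\omega\sqrt n\,t .
$$

The inequality $\log(1+\eta)\ge\eta\log2$ gives (4).

If $t^*$ were finite, only finitely many events would precede it. By (5) and (6), $P$ would remain in a compact set of positive definite matrices. The solution could then be continued, so $t^*=\infty$. ∎

Convergence requires excitation of the aggregate regressor only.

**Assumption 2.** There are $m,T>0$ such that $\int_t^{t+T}C(s)^\top C(s)\,ds\succeq mI_n$ for all $t\ge0$.

We call $\chi=b^2T/m$ the *condition number*. Taking traces shows that $\chi\ge n$.

**Theorem 3 (Riccati trigger).** *Under Assumption 2, for every $\gamma>0$ the estimator (1) with the mechanism (3) satisfies*

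$$
\|x(t)\|\le2e^{-\alpha(t-s)}\|x(s)\|\qquad(t\ge s\ge0),
$$

*where*

$$
\alpha=\frac{\gamma m/T}{(\kappa+\gamma b^2T)^2},\qquad \kappa=(1+\eta)(1+\sqrt\eta).
$$

The classical argument for continuous communication gives the same exponent with $\kappa=1$, which is the limit as $\eta\to0$.

**Theorem 4 (lower bounds).** *Let $2\le N\le n/4$, $1/N\le\sigma\le1/2$ and $\sigma\chi\ge128n$. Let all outputs be scalar, with*

$$
b_1^2=\sigma b^2,\qquad b_i^2=\frac{(1-\sigma)b^2}{N-1}\quad(i\ge2).
$$

*Fix any $\gamma>0$, $\theta$ and $\hat\theta(0)\ne\theta$.*

*(a) For any deterministic local rules, there are regressors satisfying Assumption 2 such that, for all $\delta\in(0,1/2]$,*

$$
K(t_\delta)\ge\frac{\chi N\sqrt{\sigma n}}{2\cdot10^4}\,\log\frac1\delta .
$$

*(b) There are regressors satisfying Assumption 2 such that every locally finite transmission schedule, however generated, satisfies for all $\delta\in(0,1/2]$*

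$$
K(t_\delta)\ge\frac{\sigma\chi}{36}\log\frac1\delta,\qquad t_\delta\ge\frac{\sigma\chi T}{288}\log\frac1\delta .
$$

**Theorem 5 (random clocks).** *Let Assumption 2 hold, $0<R\le1/T$ and $\gamma\ge R/\min_ib_i^2$. Let the sensors transmit at the points of independent Poisson processes with intensities $Rb_i^2/b^2$. Then*

$$
\mathbb E\|x(t)\|^2\le2e^{-Rt/(148\chi)}\|x(0)\|^2 .
$$

To combine these results, fix $n,N,m,b,T$ and define

$$
K_{\rm det}(\delta)=\sup_{(p_i),\,(b_i)}\ \inf_{\gamma,\ \text{rules}}\ \sup_{C,\,\theta,\,\hat\theta(0)}K(t_\delta).
$$

Here $\sum_ib_i^2=b^2$, the rules are deterministic and local, and $C$ satisfies Assumption 2. Define $K_{\rm ran}(\delta)$ in the same way with randomized local rules and $\mathbb EK(t_\delta)$.

**Corollary 6 (square-root law).** *For $2\le N\le n/4$, $\chi\ge256n$ and $0<\delta\le1/2$,*

$$
K_{\rm det}(\delta)=\Theta\Big(\chi N\sqrt n\,\log\frac1\delta\Big),\qquad
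K_{\rm ran}(\delta)=\Theta\Big(\chi\log\frac1\delta\Big),
$$

*with universal constants. The mechanism (3) with $\eta=1$ and $\gamma=4/(b^2T)$ attains the first order. It simultaneously attains the optimal worst-case order $\chi T\log(1/\delta)$ of the convergence time.*

## 4. Convergence analysis

Under continuous communication, $\frac d{dt}\|x\|^2=-2\gamma\|Cx\|^2$. The next lemma recovers this identity approximately. Its right-hand side contains the true regressor, including the values that were never transmitted.

**Lemma 7.** *Under (1) and (3), let*

$$
V=\|x\|^2+\frac{2\sqrt\eta}{1+\eta}\sum_{i=1}^N\frac{b_i^2}{b^2}\,x^\top P_ix,\qquad
k_1=(1+\eta)^3,\qquad k_2=\frac{(1+\sqrt\eta)^2}{1+\eta}\le2 .
$$

*Then $\|x\|^2\le V\le k_2\|x\|^2$ and, almost everywhere,*

$$
\dot V\le-\frac{2\gamma}{k_1}\|C(t)x\|^2 .
$$

*Proof.* The bounds follow from $0\prec P_i\preceq I_n$. Both $x$ and $P_i$ are continuous across events. Completing the square gives

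$$
2\dot x^\top P_ix-\omega\|P_ix\|^2\le\|\dot x\|^2/\omega,
$$

so (3a) implies

$$
\tfrac d{dt}\,x^\top P_ix\le\omega\Big(x^\top\tilde M_ix-\frac{x^\top M_ix}{(1+\eta)^2}\Big)+\frac{\|\dot x\|^2}\omega .
$$

Multiply by $b_i^2/b^2$ and sum over $i$. By (2), $\|\dot x\|^2/\omega\le\gamma\sqrt\eta\,\|\tilde Cx\|^2$. Hence

$$
\frac d{dt}\sum_i\frac{b_i^2}{b^2}x^\top P_ix\le\frac\gamma{\sqrt\eta}\Big((1+\eta)\|\tilde Cx\|^2-\frac{\|Cx\|^2}{(1+\eta)^2}\Big).
$$

Multiply by $2\sqrt\eta/(1+\eta)$ and add the identity in (2). The terms in $\|\tilde Cx\|^2$ cancel. ∎

For the random scheme we need the effect of an isolated transmission.

**Lemma 8.** *Suppose the only transmission in $[s,s')$ is made by sensor $i$ at a time $\tau\le s'-h$, where $\gamma hb_i^2\ge1$. Then*

$$
\Lambda:=\|x(s)\|^2-\|x(s')\|^2\ge\frac{\|C_i(\tau)x(s)\|^2}{5b_i^2}.
$$

*Proof.* For $A\succeq0$ we have $(I-e^{-A})^2\preceq I-e^{-2A}$. Applying this on $[s,\tau]$ and on $[\tau,s']$ gives $\|x(s)-x(s')\|^2\le2\Lambda$.

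On $[\tau,s')$ the matrix $\tilde C$ is constant, so $\|\tilde Cx\|$ is nonincreasing. By (2),

$$
\|C_i(\tau)x(s')\|^2\le\frac{\Lambda}{2\gamma h}\le\frac{b_i^2\Lambda}2 .
$$

The triangle inequality gives $\|C_i(\tau)x(s)\|\le b_i(\sqrt2+1/\sqrt2)\sqrt\Lambda$, which proves the claim. ∎

### 4.1 Proof of Theorem 3

Fix $t$ and put

$$
g=\gamma b^2T,\qquad A=\int_t^{t+T}\|Cx\|^2ds,\qquad B=\int_t^{t+T}\|\tilde Cx\|^2ds .
$$

By (2), $\|x(s)-x(t)\|\le\gamma b\sqrt{TB}$ on $[t,t+T]$. Assumption 2 and the triangle inequality in $L^2$ give

$$
\sqrt m\,\|x(t)\|\le\sqrt A+g\sqrt B .
$$

Let $\lambda=g\sqrt{k_2/k_1}$ and $U=V+\lambda\|x\|^2$. By Lemma 7 and (2), $U$ is nonincreasing and

$$
U(t)-U(t+T)\ge2\gamma(A/k_1+\lambda B).
$$

Cauchy–Schwarz gives $m\|x(t)\|^2\le(k_1+g^2/\lambda)(A/k_1+\lambda B)$. Also $U\le(k_2+\lambda)\|x\|^2$, and

$$
(k_1+g^2/\lambda)(k_2+\lambda)=(\sqrt{k_1k_2}+g)^2=(\kappa+g)^2 .
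$$

Consequently $U(t+T)\le(1-2\alpha T)U(t)$. Iterating and using $(k_2+\lambda)/(1+\lambda)\le2$, we obtain

$$
\|x(t)\|^2\le2e^{2\alpha T}e^{-2\alpha(t-s)}\|x(s)\|^2 .
$$

Finally, $\alpha T=g/(\chi(\kappa+g)^2)\le1/4$ and $2e^{1/2}<4$. ∎

### 4.2 Proof of Theorem 5

Let $h=1/R\ge T$ and condition on the past at time $s$. With probability $e^{-2}$ there is exactly one transmission in $[s,s+h]$ and none in $(s+h,s+2h)$. Given this event, its time is uniform and, independently, its sender is $i$ with probability $b_i^2/b^2$. By Lemma 8, the expected decrease of $\|x\|^2$ over $[s,s+2h]$ is at least

$$
\frac{e^{-2}}{5b^2h}\int_s^{s+h}\|C(\tau)x(s)\|^2d\tau
\ge\frac{e^{-2}m\lfloor h/T\rfloor}{5b^2h}\|x(s)\|^2
\ge\frac{\|x(s)\|^2}{74\chi}.
$$

Iterate over $\lfloor Rt/2\rfloor$ intervals and use that $\|x\|$ is nonincreasing. ∎

**Remark 9.** Coordination can replace randomness, up to a logarithmic term. Suppose the sensors overhear all packets, so that they know the transition matrix $\Phi(s)$ of the error at the start $s$ of a round. By PE, some sensor satisfies

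$$
\|C_i(\tau)\Phi(s)\|_F^2\ge b_i^2\|\Phi(s)\|_F^2/\chi
$$

at some $\tau\in[s,s+T]$. Let the first such sensor transmit, with ties resolved by index, and end the round $1/(\gamma\min_ib_i^2)$ later. Lemma 8, applied to each column, shows that the round multiplies $\|\Phi\|_F^2$ by at most $1-1/(5\chi)$. Hence $\lceil5\chi\log(n/\delta^2)\rceil$ transmissions suffice. For $N=1$ this rule is local, so the factor $\sqrt n$ arises only when sensors are fused.

## 5. Lower bound analysis

The construction behind Theorem 4(a) works as follows. Sensors $2,\dots,N$ are shown many orthogonal directions. Because their rules are local and deterministic, we can find in advance a direction that most of them will send late. Sensor 1 turns the error toward that direction, at little loss of norm. Once the error has turned far enough, the unsent direction supplies the missing excitation and the error stops decreasing.

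Assume the hypotheses of Theorem 4 and identify scalar regressors with column vectors. Set

$$
\varepsilon=\frac6{\sqrt{\sigma\chi}},\qquad \phi^*=6\sqrt{\frac n\chi},\qquad L=\frac{74}{\chi}\sqrt{\frac n\sigma}.
$$

Since $\chi\ge256n$ and $\sigma n\ge4$, we have $2\varepsilon\le\phi^*\le3/8$ and $\tan\varepsilon\le1.02\,\varepsilon$. It follows that

$$
(\phi^*+2\varepsilon)\tan\varepsilon\le L\le\tfrac12\log2 . \tag{7}
$$

A *frame* is an interval $[kT/2,(k+1)T/2]$ with $k$ a nonnegative integer. Every window of length $T$ contains a frame. Hence Assumption 2 holds if the Gramian $\int C^\top C$ of every frame is at least $mI_n$.

A *pulse* of sensor $i$ on a slot $[s,s+l]$ is the regressor $b_i\sin(\pi(t-s)/l)\,v(t)$, where the direction $v(t)$ is a continuous unit vector. It has energy $b_i^2l/2$ and vanishes at both ends, so concatenations of pulses are continuous.

For orthonormal vectors $u,w$, let

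$$
\mathcal S=\operatorname{span}(u,w),\qquad \nu(\psi)=-u\sin\psi+w\cos\psi .
$$

In a *standard frame*, sensor 1 divides the frame into three equal parts. The first two carry pulses with directions $\nu(\psi_1(t))$ and $\nu(\psi_2(t))$. The third carries $n-2$ equal pulses along an orthonormal basis of $\mathcal S^\perp$.

**Lemma 10.** *Consider a standard frame. Suppose that for each $t$ in its first part, the angles $\psi_1=\psi_1(t)$ and $\psi_2=\psi_2(t+T/6)$ satisfy one of the following conditions:*

*(A) $\varepsilon\le\psi_2-\psi_1\le\pi/2$;*

*(B) $\phi^*\le\psi_2\le\pi/2$, and sensors $2,\dots,N$ contribute at least $\frac{\chi m}{16n}ww^\top$ to the Gramian of the frame.*

*Then the Gramian of the frame is at least $mI_n$.*

*Proof.* Each part has energy $\sigma\chi m/12$. The third part therefore contributes at least $m$ times the projector onto $\mathcal S^\perp$. The first two contribute a weighted average over $t$ of

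$$
\frac{\sigma\chi m}{12}\big(\nu(\psi_1)\nu(\psi_1)^\top+\nu(\psi_2)\nu(\psi_2)^\top\big). \tag{8}
$$

For two unit vectors at angle $\beta$ in a plane, the sum of their projectors has least eigenvalue $1-|\cos\beta|\ge\frac12\sin^2\beta$.

Under (A), the matrix (8) is thus at least $\frac{\sigma\chi m}{24}\sin^2\varepsilon$ on $\mathcal S$. Under (B), add $\frac{\chi m}{16n}ww^\top$ and use $w=\nu(0)$ and $\sigma/12\ge1/(16n)$. The sum is at least $\frac{\chi m}{32n}\sin^2\phi^*$ on $\mathcal S$. Both numbers are at least $m$, because $\sin^2z\ge0.9z^2$ on $[0,1/2]$. Averaging over $t$ finishes the proof. ∎

We also need the motion of the error in $\mathcal S$. Suppose the held samples of sensors $2,\dots,N$ lie in $\mathcal S^\perp$, and write the projection of $x$ onto $\mathcal S$ as $\rho(u\cos\phi+w\sin\phi)$. If the held sample of sensor 1 lies in $\mathcal S^\perp$, this projection is constant. If it equals $a\,\nu(\psi)$, then

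$$
\dot\phi=\gamma a^2\sin(\psi-\phi)\cos(\psi-\phi),\qquad
\tfrac d{dt}\log\rho=-\gamma a^2\sin^2(\psi-\phi). \tag{9}
$$

For $|\psi-\phi|<\pi/2$, the angle $\phi$ moves toward $\psi$ without crossing it, and $-\frac d{dt}\log\rho=\tan(\psi-\phi)\,\dot\phi$.

The next lemma constructs one *block* of the regressors.

**Lemma 11.** *Fix deterministic local rules. Suppose the regressors are defined up to a frame boundary $t_0$ and vanish there. Let $u$ be a unit vector orthogonal to all samples held at $t_0$, with $r:=u^\top x(t_0)>0$. The regressors can be continued up to a later frame boundary $t_1$, or up to $t_1=\infty$, so that:*

*(i) every new frame has Gramian at least $mI_n$;*

*(ii) $\|x(t)\|\ge e^{-L}r$ throughout the block;*

*(iii) if $t_1<\infty$, at least $Nn/128$ transmissions occur in $(t_0,t_1)$, the regressors vanish at $t_1$, and some unit vector $u'$ orthogonal to all samples held at $t_1$ satisfies $u'^\top x(t_1)\ge e^{-L}r$.*

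*Proof.* **Step 1: choosing a direction.** Let $\ell=n-N-1$, so that $\ell\ge n/2\ge4$. Choose orthonormal vectors $w_1,\dots,w_\ell$ orthogonal to $u$ and to all held samples.

For each sensor $i\ge2$, consider a trial continuation of its regressor in which every frame consists of $\ell$ equal pulses along $w_1,\dots,w_\ell$. Its transmissions in this trial are determined without reference to any other sensor. Call $j$ *early for $i$* if $w_j$ is among the first $\lfloor\ell/4\rfloor$ distinct directions that sensor $i$ sends with nonzero amplitude.

By averaging, some $j$ is early for at most $(N-1)/4$ sensors. Fix this $j$, and choose $w=\pm w_j$ with $w^\top x(t_0)\ge0$. In the plane $\mathcal S=\operatorname{span}(u,w)$ we then have $\rho(t_0)\ge r$ and $\phi(t_0)\in[0,\pi/2)$.

**Step 2: sensors $2,\dots,N$.** The *critical slot* of sensor $i$ is the first slot in which, in the trial, it sends a nonzero multiple of $w_j$. There may be no such slot. Give the sensor its trial regressor until the critical slot begins, and zero for the rest of the block. By causality, it behaves as in the trial up to that moment. Its held sample therefore lies in $\mathcal S^\perp$ throughout the block.

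End the block with the first frame by whose end more than half of these sensors have passed their critical slots. Call it the *last frame*. If there is none, set $t_1=\infty$.

In every other frame, at least half of these sensors follow their trial regressors throughout. Their contribution to the Gramian is at least

$$
\frac{(1-\sigma)b^2}{2}\cdot\frac{T}{4\ell}\,ww^\top\succeq\frac{\chi m}{16n}\,ww^\top. \tag{10}
$$

If $t_1<\infty$, more than $(N-1)/4$ sensors have passed their critical slots although $j$ was not early for them. Each has made at least $\lfloor\ell/4\rfloor\ge n/16$ transmissions in $(t_0,t_1)$. The total is at least $Nn/128$.

**Step 3: sensor 1.** Let $\bar\phi=\max\{\phi(t_0),\phi^*\}$. Sensor 1 uses standard frames with

$$
\psi_1(t)=\phi(t),\qquad
\psi_2(t)=\begin{cases}\min\{\phi(t)+\varepsilon,\ \bar\phi+\varepsilon\}&\text{in the last frame},\\ \min\{\phi(t)+\varepsilon,\ \bar\phi\}&\text{otherwise}.\end{cases}
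$$

This feedback description defines a function of time as follows. From the start of a frame, or from an event of sensor 1, compute $\phi$ and the regressor as if sensor 1 made no further transmission. Keep this continuation until its rule next fires or the frame ends, and repeat. Causality ensures that later changes do not affect earlier events.

By (9) and induction over events, every nonzero held sample $a\,\nu(\psi)$ satisfies $0\le\psi-\phi\le\varepsilon$. Hence $\phi$ is nondecreasing. It is at most $\bar\phi$ before the second part of the last frame, and at most $\bar\phi+\varepsilon$ afterwards.

The events in this construction cannot accumulate. Otherwise the monotone angle $\phi$ would have a limit at the accumulation time, and the regressor would extend continuously past it. The rule would then violate local finiteness.

**Step 4: excitation.** For the paired angles of Lemma 10, monotonicity of $\phi$ gives either $\psi_2\ge\psi_1+\varepsilon$ or $\psi_2=\bar\phi$. In the last frame the first alternative always holds. Also $\psi_2-\psi_1\le\phi^*+\varepsilon<\pi/2$ and $\phi^*\le\bar\phi<\pi/2$. Lemma 10 and (10) prove (i).

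**Step 5: loss of norm.** The angle $\phi$ increases by at most $\phi^*+\varepsilon$ in the block. By (9),

$$
\rho(t)\ge r\exp\big(-(\phi^*+\varepsilon)\tan\varepsilon\big),
$$

which gives (ii) by (7).

Suppose $t_1<\infty$. If sensor 1 holds a nonzero multiple of $\nu(\psi)$ at $t_1$, take $u'=u\cos\psi+w\sin\psi$. Otherwise use the same formula with $\psi=\phi(t_1)$. In both cases $u'$ is orthogonal to all held samples and $u'^\top x(t_1)\ge\rho(t_1)\cos\varepsilon$. Since $-\log\cos\varepsilon\le\varepsilon\tan\varepsilon$, inequality (7) completes (iii). ∎

### 5.1 Proof of Theorem 4

(a) Apply Lemma 11 repeatedly, starting from $t_0=0$ and $u=x(0)/\|x(0)\|$. Each block lasts at least one frame, so this defines regressors on $[0,\infty)$ that satisfy Assumption 2.

Suppose $t_\delta<\infty$, and let $J$ be the number of blocks completed by then. By (ii) and (iii), $\log(1/\delta)\le(J+1)L$. By (7), $J\ge\log(1/\delta)/(2L)$. Therefore

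$$
K(t_\delta)\ge\frac{Nn}{128}\cdot\frac{\chi}{148}\sqrt{\frac\sigma n}\,\log\frac1\delta
\ge\frac{\chi N\sqrt{\sigma n}}{2\cdot10^4}\log\frac1\delta .
$$

(b) Take $u=x(0)/\|x(0)\|$ and any unit vector $w\perp u$. Sensor 1 uses standard frames with $\psi_1=0$ and $\psi_2=\varepsilon$, and all other regressors are zero. Lemma 10 gives Assumption 2.

Under any schedule, $x$ stays in $\mathcal S$ and $\phi$ stays in $[0,\varepsilon]$. While samples from one pulse along $\nu(\psi)$ are held, the component of $x$ orthogonal to $\nu(\psi)$ is constant. Over that period, $\|x\|$ is therefore multiplied by at least $\cos\varepsilon\ge e^{-\varepsilon^2}$.

If $t_\delta<\infty$, the number $k$ of pulses in $\mathcal S$ sampled by that time thus satisfies

$$
k\ge\varepsilon^{-2}\log\frac1\delta=\frac{\sigma\chi}{36}\log\frac1\delta\ge4 .
$$

Now $K(t_\delta)\ge k$. Each frame contains two such pulses, so $k\le4t_\delta/T+2$, and hence $t_\delta\ge kT/8$. ∎

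### 5.2 Proof of Corollary 6

All lower bounds follow from Theorem 4 with $\sigma=1/2$. Part (b) applies to every realization of a randomized rule.

For $\eta=1$ and $\gamma=4/(b^2T)$, Theorem 3 gives $\alpha=1/(16\chi T)$. Hence $t_\delta\le32\chi T\log(1/\delta)$, and (4) gives

$$
K(t_\delta)\le515\,\chi N\sqrt n\,\log(1/\delta).
$$

For Poisson clocks, Theorem 5 and Markov's inequality give

$$
\mathbb P(t_\delta>t)\le2\delta^{-2}e^{-Rt/(148\chi)}.
$$

Integrating this tail and applying optional stopping to $K(t)-Rt$, we obtain

$$
\mathbb EK(t_\delta)=R\,\mathbb Et_\delta\le148\chi\big(1+\log(2/\delta^2)\big)=O\big(\chi\log(1/\delta)\big).\qquad∎
$$

## 6. Example

A closed-form example shows the effect of a fast regressor. Let $N=1$, $n=2$ and $C(t)=[\cos\Omega t,\ \sin\Omega t]$. Then $b=1$, $T=\pi/\Omega$ and $m=T/2$. In the spectral norm,

$$
\|C(t)^\top C(t)-C(\tau)^\top C(\tau)\|=|\sin\Omega(t-\tau)| .
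$$

A fixed threshold on this quantity either never refreshes the sample or fires at rate at least $2\Omega/\pi$. A periodic sampler whose period is a multiple of $\pi/\Omega$ sees only one direction.

Take $\Omega=1000$ and $\gamma=\eta=1$. Every convergent threshold rule then has event rate above $636$. The mechanism (3) makes at most $2+5.7t$ transmissions by time $t$ and guarantees $\alpha>0.031$, compared with the exponent $1/2$ of continuous communication. Both guarantees for (3) remain valid for every larger $\Omega$.

## 7. Conclusion

For the gradient estimator that holds one sample per sensor, a local Riccati trigger gives exponential convergence at an average event rate that does not depend on the speed of the regressors. For $2\le N\le n/4$ and $\chi\ge256n$, it is optimal among deterministic local rules up to universal constants, in the worst case over the sensor bounds. In that regime, randomization saves a factor of order $N\sqrt n$.

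The constants are far from sharp, so this separation concerns large problems. The dependence on $N$ remains open for $N>n/4$. It also remains open for equal sensor bounds, where Theorem 4 gives the factor $\sqrt{Nn}$ when $\chi\ge128Nn$, while the construction gives $N\sqrt n$.
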